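# BOOSTING WEAK CLASSIFIERS INTO INDEPENDENT ONES

Claude

*Autonomous unpublished manuscript*

**Tóm tắt.** Cần bao nhiêu bộ phân loại yếu để đạt được tỷ lệ dương tính giả và tỷ lệ âm tính giả cho trước, và trung bình phải tính bao nhiêu bộ trên mỗi đầu vào? Khi các bộ phân loại yếu độc lập có điều kiện theo nhãn, lý thuyết Neyman–Pearson và Wald đã cho câu trả lời. Chúng tôi chứng minh rằng giả thiết độc lập là không cần thiết. Một bộ học yếu bất kỳ có lợi thế $\gamma$ có thể được biến thành nguồn các bit độc lập có cùng lợi thế, với tốc độ $1-O(\gamma)$ bit cho mỗi lần gọi. Vì vậy, một lần huấn luyện duy nhất là tối ưu tiệm cận cho mọi sai số bất đối xứng và mọi mục tiêu dừng sớm. Kết hợp lồi đạt tối ưu khi biết trước các chi phí, nhưng nói chung không tối ưu đồng thời cho mọi chi phí.

**Abstract.** How many weak classifiers does a detector need to reach given false positive and false negative rates, and how many must it evaluate on average? For weak classifiers that are independent given the label, the answers are due to Neyman, Pearson and Wald. We show that independence need not be assumed, because it can be produced. Any weak learner with edge $\gamma$, even an adversarial one, can be turned into a source of exactly independent bits with the same edge, at a rate of $1-O(\gamma)$ bits per call. One boosting run, which is given neither costs nor error targets, therefore attains the optimal ROC curve and Wald's optimal detection speed at all operating points as $\gamma\to0$. We prove matching lower bounds. We also show that a convex combination of classifiers is exactly optimal when the costs are known, but that in general no single combination is optimal for all costs.

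**Keywords.** Asymmetric error, asymmetric boosting, cascade, sequential test, Skorokhod embedding

## 1. INTRODUCTION

A detector for a rare class is judged on the two classes separately. Let $P_+$ and $P_-$ be the distributions of the positive and negative examples. A detector has a false negative rate $\beta=P_+(\text{reject})$ and a false positive rate $\alpha=P_-(\text{accept})$. Given costs $\lambda_1,\lambda_2>0$, its *asymmetric error* is

$$\lambda_1\beta+\lambda_2\alpha. \tag{1.1}$$

In real-time detection a third quantity matters: the number of weak classifiers evaluated on an input. Cascades [21] reduce it by stopping early, and asymmetric boosting [22] builds the costs into the choice of the weak classifiers. Pham, Hoang and Cham [17] proposed the ratio $\lambda_1/\lambda_2=\alpha/\beta$ as a way to meet targets $(\alpha,\beta)$ with few weak classifiers. Seeking a theoretical account of these methods, Pham and Cham [16] bounded the expected value of (1.1) for a convex combination by its empirical counterpart.

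Such a bound does not say how small the error can be made, or at what speed. Three questions remain. How many weak classifiers are needed for given targets? How many must be evaluated on average? Do the costs have to be known during training?

All three are classical if the weak classifiers are independent given the label. A threshold on their sum is then optimal for (1.1), Wald's sequential test is fastest [23, 24], and the same classifiers serve every cost. A weak learner, however, only promises an edge under the weights it is handed. Its outputs may depend on one another in any way.

Our main result is that this weaker promise is worth as much as independence. We give a booster that makes one call per round, together with a procedure that reads $h_1(x),h_2(x),\ldots$ in order and emits bits. Given the label, the bits are exactly independent and have the edge $\gamma$ of the weak learner. They arrive at a rate of $1-O(\gamma)$ per weak classifier, and no rate above one is possible in the worst case. Every test designed for independent observations thus becomes a boosted cascade with almost the same errors and running time.

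Section 2 reviews earlier work, and section 3 states the results. Section 4 concludes, and section 5 contains the proofs.

## 2. RELATED WORK

The closest result is Freund's boost-by-majority algorithm [6]. Its classification error after $T$ rounds is at most that of a majority of $T$ independent votes, and this is optimal. Schapire's drifting games [18] extend the method to other losses, and BrownBoost [7] is a continuous-time version. These algorithms match the independent model on one loss, which is fixed before training. We match its probability law, and so all losses and stopping rules together.

A second line of work partitions the examples according to earlier responses and balances the classes within each part. It includes Kearns and Mansour [10] and Mansour and McAllester [13]. The martingale boosting of Long and Servedio [12] makes the vote count behave like a biased random walk by calling the weak learner separately at each node of a branching program. This takes order $T^2$ calls for $T$ steps, and conditioning on the whole history in the same way would take order $2^T$. We borrow the balancing, but make a single call per layer.

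Soft cascades [3], multi-exit boosting [17] and WaldBoost [20] place exit thresholds on partial sums. We are not aware of a proof that any of them attains Wald's speed under the weak learning assumption alone. Kalman and Moscovich [9] optimize the stopping rule for an ensemble that is already trained. One can also obtain independent votes by sampling from a combination with margin $(1-\varepsilon)\gamma$. The usual bound on the calls needed to build that combination carries an extra factor $\varepsilon^{-2}$, and a different subset of it is evaluated on each input.

Whether costs must enter training has long been debated. Masnadi-Shirazi and Vasconcelos [14] argue that moving the threshold of a boosted vote is not enough. Nikolaou *et al.* [15] find that calibration followed by thresholding does well in experiments; see also [11]. Bressan *et al.* [4] characterize which cost-sensitive weak learners can be boosted at all.

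Our proof uses three ideas from probability: Blackwell's garbling of experiments [2], Skorokhod's embedding in Brownian motion [19], and the matching of one-time marginals by a Markov process, as in Gyöngy [8]. The new step is to run boosting on the *clock* of the embedding instead of on the margin.

## 3. MAIN RESULTS

We first state the conversion to independent bits and its consequences for cascades. We then ask what convex combinations can do, and finish with a bound for per-class i.i.d. training sets.

Let $\mathcal H$ be a class of functions $\mathcal X\to\{-1,+1\}$. A *$\gamma$-weak learner* receives a distribution $D$ on labelled examples, obtained by reweighting $P_+$ and $P_-$. It returns some $h\in\mathcal H$ with edge $\mathbb E_D[yh(x)]\ge\gamma$. Such a learner exists if the problem has *margin $\gamma$*, meaning that some convex combination $f$ of members of $\mathcal H$ has $yf(x)\ge\gamma$ on both classes. The distributions $P_\pm$ may be the true ones or the empirical ones.

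An *ideal sequence* for the label $y$ is an i.i.d. sequence $\xi_1,\xi_2,\ldots\in\{-1,+1\}$ with mean $y\gamma$. Let $R_n(\lambda_1,\lambda_2)$ be the least value of (1.1) attainable from $n$ ideal bits. A threshold on their sum attains it.

To control memory, we specify what is to be remembered about the bits. An *automaton* has a countable state set $S$, a start state and a transition map $S\times\{-1,+1\}\to S$. A *test* on it consists of a set of states that is never left once entered, and a decision for each of these states. The test stops and decides at its first entry into the set. We write $\nu$ for the number of bits it has then read. Two automata will be used.

- The *free automaton* remembers the whole string, so it supports every deterministic sequential test.
- The automaton $\mathcal A_n$ remembers the number of bits, their sum, and the least and greatest partial sums, and it freezes after $n$ bits. It has at most $2(n+1)^4$ states. It supports all *barrier tests*, which stop when the sum reaches one of two barriers or after $k\le n$ bits, and then threshold the sum. These include fixed-length tests and truncated Wald tests.

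A *transducer* processes an input $x$ in rounds. In round $t$ it evaluates $h_t(x)$, tosses its own coins, and feeds a finite, possibly empty, string of bits to the automaton. Its memory between rounds includes the state of the automaton.

**Theorem 3.1.** *Let $0<\gamma\le10^{-3}$, and fix an automaton with state set $S$. There is a booster, making one call per round to a $\gamma$-weak learner, that constructs $h_1,h_2,\ldots$ and a transducer with at most $6|S|/\gamma$ memory states, with the following property. For each $y$ there are an ideal sequence and random integers $0=N_0\le N_1\le\cdots$, on a common probability space, such that:*

*(a) For $x\sim P_y$ and every $t\ge1$, the automaton's state before round $t$ and the string emitted in round $t$ have the same joint law as the state reached on $\xi_1\ldots\xi_{N_{t-1}}$ and the string $\xi_{N_{t-1}+1}\ldots\xi_{N_t}$.*

*(b) For all integers $t\ge0$ and $n$,*

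$$\mathbb P_y(N_t<n)\le e(t,n):=2\exp\left(-\frac{\gamma}{150}\big[(1-20\gamma)t-n\big]\right). \tag{3.2}$$

The proof is given in section 5.1. With the free automaton, the theorem says that the emitted stream is *exactly* an ideal sequence. Its first $n$ bits are available, with probability at least $1-\delta$, after

$$(1+21\gamma)\big(n+150\gamma^{-1}\log(2/\delta)\big)$$

rounds, rounded up. The second term is of lower order, since fixed error targets need $n$ of order $\gamma^{-2}$. With a finite automaton and a finite training set, the booster uses polynomially many arithmetic operations.

A test and a horizon $T$ define a *cascade*: run the test on the emitted bits, and reject if it has not stopped after $T$ rounds. Let $\tau$ be the number of weak classifiers evaluated.

**Corollary 3.1.** *For every test on the automaton with $\nu\le n$, and every horizon $T$, each error rate of the cascade is within $e(T,n)$ of the rate of the test on ideal bits. Moreover, for both labels,*

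$$\mathbb E_y\tau\le(1+22\gamma)\,\mathbb E_y\nu+400\gamma^{-1}\log(1/\gamma). \tag{3.3}$$

The same weak classifiers and the same transducer serve all tests. The converse is the usual independent-noise construction (compare [6]), stated for adaptive detectors.

**Theorem 3.2.** *For every $\gamma\in(0,1)$, $T$ and $\varepsilon>0$, there is a problem with finite $\mathcal H$ and margin $\gamma$ on which the following holds. Take any detector that sees $x$ only by evaluating at most $T$ members of $\mathcal H$, chosen adaptively. Under each label, the joint law of its decision and of $\tau$ is within $\varepsilon$, in total variation, of that of one fixed randomized test on ideal bits.*

Together these answer the first two questions of section 1. Fix targets $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $T^*$ be the least number of evaluations with which the targets can be met on every problem that has a $\gamma$-weak learner. Define $\tau_-^*$ and $\tau_+^*$ in the same way for the expected number of evaluations on negatives and on positives. Write $\Phi$ for the standard normal distribution function, $z_u=\Phi^{-1}(1-u)$, and $\mathrm{kl}(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$.

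**Corollary 3.2.** *As $\gamma\to0$,*

$$T^*\sim\frac{(z_\alpha+z_\beta)^2}{4\gamma^2},\qquad \tau_-^*\sim\frac{\mathrm{kl}(\alpha,1-\beta)}{2\gamma^2},\qquad \tau_+^*\sim\frac{\mathrm{kl}(1-\beta,\alpha)}{2\gamma^2}. \tag{3.4}$$

*One run of the booster, which does not depend on $(\alpha,\beta)$, attains these values for every pair of targets. It attains the first with its first $(1+o(1))T^*$ calls, and the last two with one and the same cascade.*

These three statements are proved in section 5.2. As $\alpha\to0$, the constant $\mathrm{kl}(\alpha,1-\beta)$ tends to $\log(1/\beta)$. So the time spent on the background is governed by the miss rate and stays bounded however few false positives are allowed. For $\beta=10^{-2}$ and $\alpha=10^{-6}$, formula (3.4) gives $T^*\approx12.5\gamma^{-2}$ and $\tau_-^*\approx2.3\gamma^{-2}$.

The transducer is not a convex combination, so the third question still has to be asked of ordinary votes. A *multi-exit vote* decides after each round $t$, from $t$ and $h_1(x)+\cdots+h_t(x)$ alone, whether to accept, reject or continue. When the costs are known, such a vote loses nothing, at any edge and any horizon.

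**Theorem 3.3.** *Let $\gamma\in(0,1)$, $T\ge1$ and $\lambda_1,\lambda_2,\kappa_+,\kappa_-\ge0$. With at most $T$ calls to a $\gamma$-weak learner, one can build a multi-exit vote whose risk*

$$\lambda_1\beta+\lambda_2\alpha+\kappa_+\mathbb E_+\tau+\kappa_-\mathbb E_-\tau \tag{3.5}$$

*is at most the least risk of a test that reads at most $T$ ideal bits. By Theorem 3.2, no smaller value can be guaranteed.*

The proof, in section 5.3, combines the method of [6, 18] with optimal stopping. For $\kappa_\pm=0$ the detector is a thresholded convex combination with asymmetric error at most $R_T(\lambda_1,\lambda_2)$. In the Gaussian limit, the optimum falls at $(\alpha,\beta)$ when $\lambda_1/\lambda_2=\Phi'(z_\alpha)/\Phi'(z_\beta)$. For small targets this ratio is about $\alpha z_\alpha/(\beta z_\beta)$, so the rule of [17] is correct up to the factor $z_\alpha/z_\beta$.

The dependence on the costs in Theorem 3.3 cannot be removed.

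**Theorem 3.4.** *There is a constant $c>0$ such that, for all sufficiently small $\gamma$ and $T=\lfloor\gamma^{-2}/64\rfloor$, some problem with finite $\mathcal H$ and margin $\gamma$ has the following property. For every real linear combination of at most $(1+c)T$ members of $\mathcal H$, there is a pair $(\lambda_1,\lambda_2)\in\{(\sqrt e,1),(1,\sqrt e)\}$ for which every threshold gives asymmetric error greater than $R_T(\lambda_1,\lambda_2)+c$.*

The proof is given in section 5.4. The theorem holds however the combination was found, and monotone calibration of its final score does not help. For convex combinations, then, asymmetric training is in general necessary. By Theorem 3.1, it becomes unnecessary once each response is calibrated as it arrives.

Our last result returns to the sampling model of [16]. Here the weak learner only has to work on the training set.

**Corollary 3.3.** *Let $\gamma\le10^{-3}$, $\varepsilon,\delta\in(0,1)$ and $1\le n\le T$, and let $\mathcal H$ have VC-dimension $d\ge1$. Run the booster with $\mathcal A_n$ for $T$ rounds on $n_1$ i.i.d. positive and $n_2$ i.i.d. negative examples. There is an absolute constant $C$ such that, if*

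$$\min\{n_1,n_2\}\ge\frac C{\varepsilon^2}\left[\Big(d+\frac{n^4}\gamma\Big)T\log\frac T{\gamma\varepsilon}+\log\frac1\delta\right], \tag{3.6}$$

*then the following holds with probability at least $1-\delta$. For all barrier tests and all horizons up to $T$, Corollary 3.1 holds for the true distributions, with $\varepsilon$ added to the error bounds and $\varepsilon T$ added to (3.3). In particular, for all $\lambda_1,\lambda_2$ simultaneously, the cascade of the optimal $n$-bit threshold test satisfies*

$$\lambda_1\beta+\lambda_2\alpha\le R_n(\lambda_1,\lambda_2)+(\lambda_1+\lambda_2)\big(e(T,n)+\varepsilon\big). \tag{3.7}$$

The proof is given in section 5.5.

## 4. CONCLUSION

For small edges, an arbitrary weak learner is as useful as a supply of independent classifiers. This determines the optimal size and speed of a boosted detector, and it shows that one training run can serve all costs, although one convex combination cannot.

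The results have limits. The orders of growth in (3.4) already follow from standard boosting; what is new is the exact law of the output and the optimality for all tests at once. The transducer is randomized, and neither its constants nor the sample size (3.6) have been optimized. The lower bounds use a large base class, and this is unavoidable, since fewer weak classifiers suffice when the VC-dimension is fixed and $\gamma\to0$ [1]. We do not know the smallest possible loss of rate in (3.2).

## 5. PROOFS

### 5.1. Proof for Theorem 3.1

Each response of a weak classifier will be used to advance a Brownian motion whose drift is the label. The booster gives most weight to the memory states in which the Brownian clock is behind. Put

$$\Delta=\log\frac{1+\gamma}{1-\gamma},\qquad M=\lceil\Delta/\gamma^2\rceil,\qquad \eta=\Delta/M,\qquad \theta=\frac1{300\gamma}.$$

Then $M\le3/\gamma$ and $\gamma^2/2\le\eta\le\gamma^2$.

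Under $\mathbb P_y$, let $W$ be a Brownian motion from $0$ with unit variance and drift $y/2$. Let $\sigma$ be its exit time from $(-a,b)$. Let $p'$ and $q'$ be the probabilities of leaving through $b$ under $\mathbb P_+$ and $\mathbb P_-$. By Girsanov's formula, the likelihood ratio of the stopped path is $e^{W_\sigma}$. Hence

$$p'=e^bq',\qquad 1-p'=e^{-a}(1-q'), \tag{5.8}$$

and *the law of the stopped path, given the side of exit, does not depend on $y$.*

**Lemma 5.1.** *Let $\ell=a+b\le1$ and $m=\ell^2/(4-2\ell)$. For both labels, $ab(1-\ell/2)\le\mathbb E_y\sigma\le m$, and $\mathbb E_y\sigma^k\le k!\,m^{k-1}\mathbb E_y\sigma$ for all $k\ge1$.*

*Proof.* Let $F(w)=(b-w)(w+a)$. On the interval, $F\le\ell^2/4$ and $|F'|\le\ell$. Dynkin's formula from a starting point $w$ gives

$$F(w)=\mathbb E^w_y\int_0^\sigma\Big(1-\frac y2F'(W_u)\Big)\,du.$$

So $F(w)/(1+\ell/2)\le\mathbb E_y^w\sigma\le F(w)/(1-\ell/2)\le m$, which gives the first claim. The second follows by induction from the identity $\mathbb E_y^w\sigma^k=k\,\mathbb E_y^w\int_0^\sigma\mathbb E_y^{W_u}\sigma^{k-1}du$. ∎

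The next lemma says how much Brownian time one binary observation provides.

**Lemma 5.2.** *Let $p,q\in[0,1]$ and $g=p-q>\gamma/2$. There are positive multiples $a,b\le8\sqrt\gamma$ of $\eta$, and numbers $r_+,r_-\in[0,1]$, such that*

$$r_+p+r_-(1-p)=p',\qquad r_+q+r_-(1-q)=q', \tag{5.9}$$

*and, for both labels,*

$$1-\mathbb E_ye^{-\theta\sigma}\ge4\theta(1-17\gamma)(2\gamma g-\gamma^2). \tag{5.10}$$

*Proof.* Put $\bar p=(p+q)/2$, $\hat g=\min\{g,2\sqrt\gamma\}$ and

$$a_0=\frac{\hat g}{\max\{1-\bar p,1/4\}},\qquad b_0=\frac{\hat g}{\max\{\bar p,1/4\}}.$$

Both numbers lie in $[\hat g,4\hat g]$, their sum is at most $6\hat g$, and their product is at least $4\hat g^2$. Round them down to multiples $a,b$ of $\eta$. Since $\hat g>\gamma/2$, each keeps at least a fraction $1-2\gamma$ of its value. So $ab\ge4\hat g^2(1-4\gamma)$.

The inequality $\log(u/v)\ge2(u-v)/(u+v)$ for $u>v$ gives $p\ge qe^b$ and $(1-q)e^{-a}\ge1-p$. By (5.8), the solution of (5.9) satisfies

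$$r_-=\frac{q'(p-qe^b)}g\ge0,\qquad 1-r_+=\frac{(1-q')\big((1-q)e^{-a}-(1-p)\big)}g\ge0,$$

and $r_+-r_-=(p'-q')/g\ge0$. Hence $r_\pm\in[0,1]$.

We have $\ell\le6\hat g\le1$ and $m\le\ell^2/2\le18\hat g^2$. Using $1-e^{-u}\ge u-u^2/2$ and Lemma 5.1,

$$1-\mathbb E_ye^{-\theta\sigma}\ge\theta(1-\theta m)\,\mathbb E_y\sigma\ge4\theta\hat g^2\big(1-4\gamma-3\hat g-18\theta\hat g^2\big).$$

If $g\le4\gamma$, then $\hat g=g$ and the last bracket is at least $1-17\gamma$. Now (5.10) follows from $g^2\ge2\gamma g-\gamma^2$.

If $g>4\gamma$, the bracket is at least $1-4\gamma-6\sqrt\gamma-0.24\ge1/2$. Also $\hat g^2=\min\{g^2,4\gamma\}\ge4\gamma g$, because $g\le1$. The right side is therefore at least $8\theta\gamma g$, which again gives (5.10). ∎

*The reference process.* Let $\pi_0=0$, and let $\pi_k$ be the first time after $\pi_{k-1}$ at which $W$ has moved by $\pm\Delta$. Let $\xi_k$ be the sign of that move. By the strong Markov property and (5.8), the $\xi_k$ form an ideal sequence.

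We shall define stopping times $0=\sigma_0\le\sigma_1\le\cdots$ with $W_{\sigma_t}\in\eta\mathbb Z$. Put $N_t=\max\{k:\pi_k\le\sigma_t\}$. Let $c_t$ be the pair consisting of the automaton's state after $\xi_1\ldots\xi_{N_t}$ and the remainder $W_{\sigma_t}-W_{\pi_{N_t}}$. The remainder takes at most $2M-1\le6/\gamma$ values. These pairs are the memory states of the transducer.

Note that $c_{t-1}$ and the increments of $W$ on $[\sigma_{t-1},\sigma_t]$ determine the new bits and $c_t$. A state has positive probability under $\mathbb P_+$ exactly when it does under $\mathbb P_-$, and we ignore the other states.

*Round $t$.* Assume inductively that, for $x\sim P_y$, the transducer's memory after $t-1$ rounds has the law of $c_{t-1}$ under $\mathbb P_y$. Define

$$\Omega(c)=\sum_{y=\pm1}\mathbb E_y\big[e^{-\theta\sigma_{t-1}}\,1\{c_{t-1}=c\}\big],\qquad Z_{t-1}=\sum_c\Omega(c).$$

The booster submits the following distribution. Choose $c$ with probability $\Omega(c)/Z_{t-1}$, choose $y$ uniformly, and draw $x\sim P_y$ conditionally on the transducer's memory being $c$.

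Let $h_t$ be the answer. Let $p_c$ and $q_c$ be the probabilities of $h_t(x)=1$ given memory $c$, under $P_+$ and $P_-$, and put $g_c=p_c-q_c$. The edge condition reads

$$\sum_c\frac{\Omega(c)}{Z_{t-1}}\,g_c\ge\gamma. \tag{5.11}$$

If $g_c\le\gamma/2$, the state $c$ is *idle*: the transducer does nothing, and $\sigma_t=\sigma_{t-1}$ on $\{c_{t-1}=c\}$.

Otherwise take $a,b,r_\pm$ from Lemma 5.2 for $(p_c,q_c)$. On $\{c_{t-1}=c\}$, let $\sigma_t$ be the first time after $\sigma_{t-1}$ at which $W-W_{\sigma_{t-1}}$ leaves $(-a,b)$. In state $c$ the transducer proceeds as follows.

1. It selects the side $b$ with probability $r_{h_t(x)}$, and the side $-a$ otherwise.
2. It draws a stopped path conditioned to leave through that side. This does not require the label.
3. It emits the bits produced by the path and updates its memory.

By (5.9), given $y$ and the memory $c$, the selected side has the same law as in the reference process. So the pair formed by the old memory and the path has the same law in both processes. This proves (a) and continues the induction.

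*The clock.* Inequality (5.10) also holds in idle states, where its left side is zero and its right side is not positive. The strong Markov property and (5.11) give

$$Z_t\le\sum_c\Omega(c)\big[1-4\theta(1-17\gamma)(2\gamma g_c-\gamma^2)\big]\le\Big(1-\frac\gamma{75}(1-17\gamma)\Big)Z_{t-1}.$$

Since $Z_0=2$, we obtain

$$\mathbb E_ye^{-\theta\sigma_t}\le2\exp\Big(-\frac\gamma{75}(1-17\gamma)t\Big). \tag{5.12}$$

The increments $\pi_k-\pi_{k-1}$ are i.i.d. Apply Lemma 5.1 with $a=b=\Delta$, so that $m=\Delta^2/(1-\Delta)\le4\gamma^2(1+2.1\gamma)$. For $n\ge0$ it gives

$$\mathbb E_ye^{\theta\pi_n}\le(1-\theta m)^{-n}\le\exp\Big(\frac\gamma{75}(1+3\gamma)n\Big). \tag{5.13}$$

The event $N_t<n$ is the event $\sigma_t<\pi_n$. By the Cauchy–Schwarz inequality,

$$\mathbb P_y(N_t<n)\le\mathbb E_ye^{\theta(\pi_n-\sigma_t)/2}\le\sqrt2\exp\Big(-\frac\gamma{150}\big[(1-17\gamma)t-(1+3\gamma)n\big]\Big).$$

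This implies (3.2) for $0\le n\le t$. For other $n$, (3.2) is trivial.

*Computation.* A path matters only through its successive visits to $\eta\mathbb Z$, which form a nearest-neighbour walk. The transition probabilities between memory states therefore solve linear systems of size polynomial in $|S|$ and $1/\gamma$. So do the same quantities weighted by $e^{-\theta\sigma}$. On a finite training set, a forward recursion then gives $\Omega$, the query, and the numbers $p_c,q_c$. ∎

### 5.2. Proofs for Corollary 3.1, Theorem 3.2 and Corollary 3.2

*Corollary 3.1.* We may assume that the test does not stop in the start state. Its stopping set is never left. So the event that it stops in round $t$ with a given decision is determined by the automaton's state before that round and the string emitted in it.

By Theorem 3.1(a), this event has the probability that $N_{t-1}<\nu\le N_t$ and the ideal test makes that decision. Summing over $t\le T$ shows that the error rates differ by at most $\mathbb P_y(N_T<n)\le e(T,n)$. It also shows that $\mathbb E_y\tau\le\sum_{t\ge0}\mathbb P_y(N_t<\nu)$.

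Let $u=300\gamma^{-1}\log(1/\gamma)$ and $k_t=\lfloor(1-21\gamma)t-u\rfloor$. Then

$$\mathbb E_y\tau\le\sum_{t\ge0}\mathbb P_y(\nu>k_t)+\sum_{t\ge0}e(t,k_t)\le\frac{\mathbb E_y\nu+u}{1-21\gamma}+1+2\gamma^2\sum_{t\ge0}e^{-\gamma^2t/150}.$$

The last term is at most $302$, and (3.3) follows. ∎

*Theorem 3.2.* Let $\mathcal X=\{-1,+1\}^L$, and let $\mathcal H$ consist of the coordinates. Choose $\gamma'\in(\gamma,1)$ with $T(\gamma'-\gamma)\le\varepsilon$. Under $P_y$, take independent coordinates of mean $y\gamma'$, conditioned on $y\sum_ix_i\ge\gamma L$. The average of the coordinates then has margin $\gamma$. For large $L$, Hoeffding's inequality shows that the conditioning changes each law by at most $\varepsilon/2$.

Without the conditioning, each newly evaluated coordinate is a fresh bit of mean $y\gamma'$, whichever coordinate is chosen. These bits can be coupled with $T$ ideal bits, with failure probability at most $\varepsilon/2$. The required test simulates the detector on ideal bits, reading and ignoring a bit whenever an evaluation is repeated. ∎

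*Corollary 3.2.* We use three classical facts about ideal bits.

(i) If $4\gamma^2k\to z^2$, the least false negative rate attainable from $k$ bits at false positive rate $\alpha$ tends to $\Phi(z_\alpha-z)$. This follows from the Neyman–Pearson lemma and the central limit theorem.

(ii) Every test with error rates at most $(\alpha,\beta)$ satisfies $\gamma\Delta\,\mathbb E_-\nu\ge\mathrm{kl}(\alpha,1-\beta)$ and $\gamma\Delta\,\mathbb E_+\nu\ge\mathrm{kl}(1-\beta,\alpha)$ [23].

(iii) Consider the test that stops when $\Delta\sum_i\xi_i$ leaves $\big(\log\frac\beta{1-\alpha},\log\frac{1-\beta}\alpha\big)$. Its overshoot is at most $\Delta$. So, as $\gamma\to0$, its error rates tend to $(\alpha,\beta)$ and it attains both bounds in (ii) asymptotically [23].

Note also that $\gamma\Delta\sim2\gamma^2$.

For the upper bounds, run the booster on $\mathcal A_n$ with $n=\lceil\gamma^{-3}\rceil$, and fix $\varepsilon>0$. First take a threshold test on $k\sim(1+\varepsilon)(z_\alpha+z_\beta)^2/(4\gamma^2)$ bits, with horizon $T=\lceil(1+\varepsilon)k\rceil$. Then $e(T,k)\to0$. By (i) and Corollary 3.1, a suitable threshold meets the targets for small $\gamma$.

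Next take the test in (iii) for the targets $(1-\varepsilon)(\alpha,\beta)$, truncated at $n$ bits, with horizon $2n$. Truncation changes its error rates by $O(\gamma)$, by Markov's inequality, and $e(2n,n)\to0$. The additive term in (3.3) is $o(\gamma^{-2})$. Letting $\varepsilon\to0$ gives all three upper bounds.

For the lower bounds, use Theorem 3.2 with $T=\lceil K\gamma^{-2}\rceil$ for a large constant $K$, and with $\varepsilon=\gamma$. The bound on $T^*$ follows from (i).

Now suppose that a detector meets the targets with $\mathbb E_-\tau\le B\gamma^{-2}$. Make it accept once it has used $T$ evaluations. This raises $\alpha$ by at most $B/K$, and raises neither $\beta$ nor $\mathbb E_-\tau$. Passing to the test of Theorem 3.2 changes the error rates by at most $\gamma$ and the expectation by at most $\gamma T=o(\gamma^{-2})$. Apply (ii), let $\gamma\to0$, and then let $K\to\infty$. This gives $2B\ge\mathrm{kl}(\alpha,1-\beta)$. The bound on $\tau_+^*$ is symmetric. ∎

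### 5.3. Proof for Theorem 3.3

After $t$ ideal bits with sum $s$, the likelihood ratio is $e^{s\Delta}$. Backward induction gives an optimal rule that depends only on $(t,s)$; we break ties in favour of continuing. Let $V_y(t,s)$ be its expected remaining cost under label $y$. The optimal risk is $V_+(0,0)+V_-(0,0)$. Moreover, the pair $(V_+(t,s),V_-(t,s))$ minimizes $e^{s\Delta}V_++V_-$ among all tests that read at most $T-t$ further bits.

For $s<s'$, comparing the two minimizers gives

$$e^{s\Delta}\big(V_+(t,s)-V_+(t,s')\big)\le V_-(t,s')-V_-(t,s)\le e^{s'\Delta}\big(V_+(t,s)-V_+(t,s')\big).$$

Hence $V_+$ is nonincreasing in $s$ and $V_-$ is nondecreasing in $s$. So the weights

$$w_y(t,s)=\frac y2\big(V_y(t+1,s-1)-V_y(t+1,s+1)\big)$$

are nonnegative. At a state where the rule continues, the recursion for $V_y$ gives, for $h=\pm1$,

$$\kappa_y+V_y(t+1,s+h)=V_y(t,s)+w_y(t,s)(\gamma-yh). \tag{5.14}$$

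Apply the same rule to the partial sums $s_t(x)=h_1(x)+\cdots+h_t(x)$. In round $t+1$, reweight $P_y$ by $w_y(t,s_t(x))$ on the examples that continue, and by zero on the others. Normalize the two classes together and call the weak learner. If the total weight is zero, any classifier will do.

Consider the cost already paid plus the remaining value $V_y$, averaged under $P_y$ and summed over both labels. By (5.14) and the edge condition, this quantity does not increase. It starts at the optimal ideal risk and ends at (3.5). ∎

### 5.4. Proof for Theorem 3.4

We add to the independent model a small population in which the two classes move together. A vote separates that population only at thresholds in one narrow window.

*The problem.* Let $\gamma'=\gamma(1+\gamma)$, let $L$ be even, and let $\mathcal H$ be the coordinates of $\{-1,+1\}^L$. Let $\rho>0$ be a constant chosen below. An example with label $y$ is of one of two types, and its coordinates are independent given the type.

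- Type A, with probability $1-\rho$: every coordinate has mean $y\gamma'$.
- Type B, with probability $\rho$: coordinate $i$ equals $y$ with probability $\gamma'$, and equals $(-1)^i$ otherwise.

For both types the average coordinate has mean $y\gamma'$. Condition on its having margin at least $\gamma$, and take $L$ so large that this changes the laws by $o(1)$ as $\gamma\to0$. We calculate without the conditioning.

*The ideal risk.* Since $2\gamma\sqrt T\to1/4$, the limiting curve in fact (i) of section 5.2 is $\beta=\Phi(z_\alpha-1/4)$. On this curve, both cost pairs have the same minimal error $r<1$, and $R_T\to r$. The minimizers are unique. Their false positive rates are $\Phi(15/8)>0.96$ and $\Phi(-17/8)<0.02$.

By compactness there is $\zeta\in(0,1)$ with the following property, for each cost pair. If $\beta\ge\Phi(z_\alpha-1/4)-\zeta$ and (1.1) is at most $r+\zeta$, then $\alpha$ is within $0.05$ of the minimizer. Put $\rho=\zeta/4$, and take $c\le\zeta/8$.

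On type A, every rule that uses at most $(1+c)T$ coordinates satisfies

$$\beta\ge\Phi(z_\alpha-1/4)-\varepsilon_1, \tag{5.15}$$

where $\varepsilon_1\to0$ as $c,\gamma\to0$. The convergence is uniform in $\alpha$, because the curves are monotone and their limit is continuous. In particular, the asymmetric error on type A is at least $r-2\varepsilon_1$.

*The window.* Let $f=\sum_ia_ix_i$ have at most $(1+c)T$ terms. We may assume $\sum_ia_i^2=1$, since constant decisions correspond to infinite thresholds. Put $u=(1-\gamma')\sum_i(-1)^ia_i$ and $J=[u-\frac14,u+\frac14]$.

On type B, $f$ has mean $u+y\gamma'\sum_ia_i$ and variance at most $4\gamma'$. Also $|\gamma'\sum_ia_i|\le\gamma'\sqrt{(1+c)T}\le1/5$. By Chebyshev's inequality, $f$ lies in $J$ with probability $1-o(1)$ under both labels. A threshold outside $J$ thus has asymmetric error at least $1-o(1)$ on type B. Its total error is at least

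$$r+\rho(1-r)-2\varepsilon_1-o(1),$$

which exceeds $r+2c$ once $c$ and $\gamma$ are small.

On negatives of type A, let $Y=f-u$. Then $\mathbb EY^2\ge1-\gamma'^2$. The third central moment of $f$ is $O(\gamma)$, and its fourth central moment is at most three times its squared variance. Hence $\mathbb EY^4\le(3+o(1))(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives

$$\mathbb P(|Y|>1/4)\ge\tfrac13(15/16)^2-o(1)>1/4.$$

So any two thresholds in $J$ have type A false positive rates that differ by at most $3/4$.

*Conclusion.* Suppose that, for each cost pair, some threshold has error at most $R_T+c$. For small $\gamma$, its error without the conditioning is at most $r+2c$. Both thresholds therefore lie in $J$.

Their errors on type A are at most $(r+2c)/(1-\rho)\le r+\zeta$. By (5.15) with $\varepsilon_1\le\zeta$, their type A false positive rates are above $0.91$ and below $0.07$ respectively. These differ by more than $3/4$, a contradiction. ∎

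### 5.5. Proof for Corollary 3.3

We use Pollard's inequality [5, Theorem 29.1], under the usual measurability assumptions. Let $\mathcal F$ be a class of functions into $[0,1]$ that has an empirical $L_1$ cover of radius $\varepsilon/8$ and size at most $\mathcal N$ on every sample of size $k$. Then empirical and true means differ by more than $\varepsilon$, for some member of $\mathcal F$, with probability at most $8\mathcal Ne^{-k\varepsilon^2/128}$.

Let $\mathcal F$ contain the functions $x\mapsto\mathbb P(\text{accept}\mid x)$ and $x\mapsto\mathbb E[\tau\mid x]/T$ for all cascades of the form built in section 5.1. This class does not depend on the data. A cascade is specified by three things.

- The classifiers $h_1,\ldots,h_T$. By Sauer's lemma, they have at most $(ek/d)^{dT}$ restrictions to a sample.
- For each of the $O(Tn^4/\gamma)$ pairs of a round and a memory state, either the word "idle" or the numbers $a,b,r_+,r_-$. Each of $a$ and $b$ takes fewer than $\gamma^{-2}$ values.
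- A barrier test and a horizon, for which there are $O(T^5)$ choices.

Round every $r_\pm$ to a multiple of $\varepsilon/(8T)$. By coupling, this changes the law of the run on any input by at most $\varepsilon/8$. Hence

$$\log\mathcal N=O\Big(dT\log\frac{ek}d+\frac{Tn^4}\gamma\log\frac T{\gamma\varepsilon}\Big).$$

Under (3.6), Pollard's inequality applies to each class with failure probability at most $\delta/2$. Corollary 3.1 holds for the empirical distributions, and the stated bounds follow. ∎
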